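# A SHORT PROOF OF THE LIMIT THEOREMS FOR PENALIZED LIKELIHOOD ESTIMATORS OF AN ENDPOINT AND EXPONENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the tail of a distribution is asymptotic to $c(\theta-x)^\alpha$ at a finite right endpoint $\theta$. Wang, Peng, Qi and Xu (2019) obtained the limiting distributions of penalized likelihood estimators of $\theta$ and $\alpha$ for every $\alpha>0$, under a second-order regular variation condition and restrictions on the number of order statistics used. We give a short proof under the same assumptions, and correct a normalizing constant and the sign of a covariance. The order statistics for all sample sizes are built from one Poisson process, and the score functions are studied along each sample path. For $\alpha\ge2$ they are eventually monotone from the sample maximum to beyond the true endpoint. For $\alpha<2$ they converge, after rescaling, to a random series with a single zero.

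*Key words and phrases:* Endpoint, exponent, irregular case, limiting distribution, penalized likelihood, Poisson process.

## 1. Introduction

Let $X_{n,1}\le\cdots\le X_{n,n}$ be the order statistics of $n$ independent observations from a distribution function $F$ such that

$$1-F(x)=\{c+o(1)\}(\theta_0-x)^{\alpha_0}\quad\text{as }x\uparrow\theta_0, \tag{1.1}$$

where $c>0$, $\alpha_0>0$ and $\theta_0$ is finite. The endpoint $\theta_0$ and the exponent $\alpha_0$ are to be estimated from the $k+1$ largest observations.

Hall (1982) studied maximum likelihood in this setting, and Drees, Ferreira and de Haan (2004) treated the related generalized Pareto likelihood when $\alpha_0>2$. For $\alpha_0\le2$ the Fisher information for the endpoint is infinite and the rates change; see Woodroofe (1972, 1974), Smith (1985), Peng and Qi (2009) and Zhou (2010). The likelihood is also unbounded once exponents below one are allowed. Hall and Wang (2005) modified it by a prior on the endpoint, and obtained non-normal limits in non-regular cases. Wang, Peng, Qi and Xu (2019), hereafter WPQX, penalized Hall's likelihood. Their main result, Theorem 3, gives the joint limit of the two estimators for all $\alpha_0>0$. It incorporates their Theorem 2, which concerns a known exponent.

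The only proof of these theorems that we know is in Section S3 of the supplement to WPQX. For $\alpha_0>2$, it localizes a zero of the score, expands the score, and then excludes smaller zeros by a second expansion. For $\alpha_0<2$, it follows Woodroofe (1974) in computing limits of characteristic functions conditional on the maximum, and then encloses the joint estimator between two auxiliary estimators. The details for $\alpha_0=2$ are omitted there.

We prove both theorems by two direct arguments.

- For $\alpha_0\ge2$, one estimate of the derivative of the score holds all the way down to the sample maximum. It locates the zero, shows that it is the smallest, and linearizes it.
- For $\alpha_0<2$, the score is compared term by term with a fixed random series. The rescaled endpoint estimators then converge almost surely, and asymptotic independence follows because their limit is a fixed random variable.

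We use no result of WPQX. Apart from classical probability and basic regular variation, we need only the standard uniform form of the second-order condition, due to Drees (1998), which WPQX also use. Obtaining almost sure limits by writing order statistics in terms of Poisson arrival times is the method of LePage, Woodroofe and Zinn (1981) for stable laws. Nor is it new to describe non-regular endpoint limits through exponential variables; compare Hall (1982) and Hall and Wang (2005). The independence step is the mixing argument of Rényi (1958).

Section 2 states the results and explains the two corrections. Section 3 contains the proofs.

## 2. Methodologies and Main Results

We assume (1.1) throughout, together with $k=k_n\to\infty$ and $k/n\to0$. Write $\lambda=1/\alpha_0$, which is $-\gamma_0$ in WPQX, and put

$$R_j=R_j(\theta)=\frac{\theta-X_{n,n-k}}{\theta-X_{n,n-j+1}},\qquad 1\le j\le k,\quad\theta>X_{n,n}.$$

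Each endpoint estimator is the smallest zero of a penalized score function on $(X_{n,n},\infty)$. The proofs show that this zero exists with probability tending to one. When it does not exist, the estimators may be defined arbitrarily.

### 2.1. Estimating θ with known α

The estimator $\hat\theta$ is the smallest zero of

$$h(\theta)=R_1+(1-\lambda)\sum_{j=2}^kR_j-2\lambda-k. \tag{2.1}$$

When $X_{n,n}>X_{n,n-1}$ there is no other zero, since $h$ is strictly decreasing for $\lambda\le1$, and $h/R_1$ is strictly decreasing for $\lambda>1$.

Let $U$ be the left-continuous inverse of $1/(1-F)$. The usual second-order condition requires a function $a>0$, a function $A(t)\to0$ of ultimately constant sign, and $\rho\le0$ such that, for all $y>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(ty)-U(t)}{a(t)}-\frac{1-y^{-\lambda}}{\lambda}\right\}=\frac1\rho\left(\frac{1-y^{\rho-\lambda}}{\lambda-\rho}-\frac{1-y^{-\lambda}}{\lambda}\right). \tag{2.2}$$

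At $\rho=0$ the right side is defined by continuity. The function $|A|$ is then regularly varying.

For $\lambda>1/2$ the limit of $\hat\theta$ is described as follows. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and set

$$\Phi(x)=\frac1{\Gamma_1^\lambda+x}+\lim_{m\to\infty}\left\{(1-\lambda)\sum_{j=2}^m\frac1{\Gamma_j^\lambda+x}-m^{1-\lambda}\right\},\qquad x>-\Gamma_1^\lambda. \tag{2.3}$$

Lemma 4 shows that $\Phi$ is well defined and has exactly one zero, denoted by $\xi_\lambda$.

WPQX give the limit through a distribution function $\Lambda_\lambda$. Fix $x$ and let $w(y)=y^\lambda/(1+xy^\lambda)$. For $v>0$ with $1+xv^\lambda>0$, let $G_{\lambda,v,x}$ be the distribution function with characteristic function $e^{\psi(t)}$, where

$$\psi(t)=\begin{cases}\displaystyle\int_0^v\{e^{itw(y)}-1-itw(y)\}\frac{dy}{y^2}-it\left\{\int_0^vxy^{\lambda-2}w(y)\,dy+\frac{v^{\lambda-1}}{1-\lambda}\right\},&\frac12<\lambda<1,\\[3mm]\displaystyle\int_0^v\{e^{itw(y)}-1\}\frac{dy}{y^2},&\lambda>1.\end{cases} \tag{2.4}$$

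Put $\pi(v)=G_{\lambda,v,x}\{w(v)/(\lambda-1)\}$ if $\lambda<1$, and $\pi(v)=1-G_{\lambda,v,x}\{w(v)/(\lambda-1)\}$ if $\lambda>1$. Then

$$\Lambda_\lambda(x)=\int_{\{v>0:\ 1+xv^\lambda>0\}}\pi(v)\,v^{-2}e^{-1/v}\,dv. \tag{2.5}$$

**Theorem 1** (Theorem 2 of WPQX). *Assume (1.1), (2.2), $k\to\infty$, $k/n\to0$, and*

$$\begin{cases}k^{1/2}A(n/k)\to0&\text{if }\alpha_0>2,\\(k/\log k)^{1/2}A(n/k)\to0&\text{if }\alpha_0=2,\\k^{1-\lambda}A(n/k)\to0&\text{if }1<\alpha_0<2,\end{cases} \tag{2.6}$$

*with no further condition if $\alpha_0\le1$. Then*

$$k^{1/2-\lambda}(cn)^\lambda(\hat\theta-\theta_0)\xrightarrow{d}N(0,1-2\lambda)\quad\text{if }\alpha_0>2, \tag{2.7}$$

$$(cn\log k)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,1)\quad\text{if }\alpha_0=2, \tag{2.8}$$

$$(cn)^\lambda(\hat\theta-\theta_0)\xrightarrow{d}\xi_\lambda\quad\text{if }\alpha_0<2. \tag{2.9}$$

*For $\lambda\ne1$, $\xi_\lambda$ has distribution function $\Lambda_\lambda$. Also $\xi_1=1-\Gamma_1$, where $\Gamma_1$ is standard exponential.*

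**Remark 1.** (**a**) Formula (2.10) of WPQX has the factor $c$ where (2.8) has $c^{1/2}$. This is a misprint: doubling the observations doubles $\hat\theta-\theta_0$ and divides $c$ by four.

(**b**) For $\alpha_0\le1$, our proof of Theorem 1 does not use (2.2).

### 2.2. Estimating θ and α jointly

The estimator $\tilde\theta$ is the smallest zero of

$$g(\theta)=\sum_{j=1}^k(R_j-1)-\left(\frac1k\sum_{j=1}^k\log R_j\right)\left(2+\sum_{j=2}^kR_j\right), \tag{2.10}$$

and $\tilde\alpha^{-1}=k^{-1}\sum_{j=1}^k\log R_j(\tilde\theta)$.

**Theorem 2** (Theorem 3 of WPQX). *Assume (1.1), (2.2), $k\to\infty$, $k/n\to0$ and $k^{1/2}A(n/k)\to0$.*

(i) *If $\alpha_0>2$, then*

$$\left(k^{1/2-\lambda}(cn)^\lambda(\tilde\theta-\theta_0),\ k^{1/2}(\tilde\alpha^{-1}-\lambda)\right)\xrightarrow{d}N(0,\Sigma),$$

*where*

$$\Sigma=\begin{pmatrix}\lambda^{-2}(1-\lambda)^2(1-2\lambda)&-\lambda^{-1}(1-\lambda)(1-2\lambda)\\-\lambda^{-1}(1-\lambda)(1-2\lambda)&(1-\lambda)^2\end{pmatrix}.$$

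(ii) *If $0<\alpha_0\le2$, then $k^{1/2}(\tilde\alpha^{-1}-\lambda)\xrightarrow{d}N(0,\lambda^2)$, the limits (2.8) and (2.9) hold with $\tilde\theta$ in place of $\hat\theta$, and the two normalized estimators are asymptotically independent.*

**Remark 2.** WPQX print the off-diagonal entry of $\Sigma$ with a positive sign. In their expansion (S3.24), the coefficient of the endpoint error tends to $-\lambda/(1-\lambda)$, in agreement with Lemma 2(iii) below. The sign is reversed in their Step 3. The printed matrix is correct if the second coordinate is the error of $-\tilde\alpha^{-1}$ as an estimator of $\gamma_0$.

## 3. Proofs of Theorems 1 and 2 in Section 2

### 3.1. Some notation and lemmas

The ratios $\Gamma_j/\Gamma_{n+1}$, $1\le j\le n$, are distributed as uniform order statistics. The theorems involve only the law of the sample for each $n$, so we may take

$$X_{n,n-j+1}=U(\Gamma_{n+1}/\Gamma_j)$$

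with the same Poisson process for all $n$. Unless marked with $p$ or $d$, limits and the symbols $O$, $o$ and $\sim$ hold almost surely in this construction. Implied constants may depend on the sample path. The law of the iterated logarithm gives

$$\Gamma_j=j+O(j^{1/2}\log j)\quad\text{as }j\to\infty. \tag{3.1}$$

For $1\le j\le k+1$, define

$$b_n=\frac{\Gamma_{k+1}^\lambda}{\theta_0-X_{n,n-k}},\qquad D_j=b_n(\theta_0-X_{n,n-j+1}),\qquad\delta_j=\log\frac{D_j}{\Gamma_j^\lambda}.$$

Thus $D_1\le\cdots\le D_{k+1}=\Gamma_{k+1}^\lambda$. Change the variable to $x=b_n(\theta-\theta_0)$, which ranges over $(-D_1,\infty)$, and put

$$p_j=\frac1{D_j+x},\qquad S_n=\sum_{j=2}^kp_j+2p_{k+1},\qquad L_n=\frac1k\sum_{j=1}^k\log\frac{p_j}{p_{k+1}}.$$

Since $R_j=p_j/p_{k+1}$, multiplying (2.1) and (2.10) by $p_{k+1}$ gives the functions

$$h_n=p_1+(1-\lambda)\sum_{j=2}^kp_j-(k+2\lambda)p_{k+1},\qquad g_n=h_n-(L_n-\lambda)S_n. \tag{3.2}$$

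Their smallest zeros are $\hat x=b_n(\hat\theta-\theta_0)$ and $\tilde x=b_n(\tilde\theta-\theta_0)$, and $\tilde\alpha^{-1}=L_n(\tilde x)$.

Finally, let $s_k=\sum_{j\le k}j^{-\lambda}$ and $\sigma_k^2=\sum_{j\le k}j^{-2\lambda}$. If $\lambda>1/2$, then $\sigma_k$ is bounded and $s_k\log k=o(k^{1/2})$. If $\lambda\le1/2$, then $\sigma_k\to\infty$, with $\sigma_k^2\sim\log k$ at $\lambda=1/2$, and

$$\frac{k^{1-\lambda}}{s_k}\to1-\lambda,\qquad\frac{k^{1-2\lambda}}{\sigma_k^2}\to1-2\lambda,\qquad\frac{s_k}{k^{1/2}\sigma_k}\to r:=\frac{\sqrt{1-2\lambda}}{1-\lambda}. \tag{3.3}$$

Note that $1-r^2=\lambda^2/(1-\lambda)^2>0$.

**Lemma 1.** *We have $b_n\sim(cn)^\lambda$ and $\max_{j\le k+1}|\delta_j|\to0$. Under (2.2), for each $\mu\in[0,1)$,*

$$\sum_{j=1}^kj^{-\mu}|\delta_j|=O\{k^{1-\mu}|A(n/k)|\}.$$

*Proof.* By (1.1), $\ell(t):=\log[(ct)^\lambda\{\theta_0-U(t)\}]\to0$ as $t\to\infty$. With $t_n=\Gamma_{n+1}/\Gamma_{k+1}\sim n/k$, we have

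$$b_n=(c\Gamma_{n+1})^\lambda e^{-\ell(t_n)},\qquad\delta_j=\ell(t_n\Gamma_{k+1}/\Gamma_j)-\ell(t_n).$$

This proves the first two claims.

For the third we use the inequality of Drees (1998); see de Haan and Ferreira (2006, Theorem 2.3.6). Under (2.2) there are functions $a_0>0$ and $A_0=O(|A|)$ such that, for each $\varepsilon>0$, all large $t$ and all $y\ge1$,

$$\left|\frac{U(ty)-U(t)}{a_0(t)}-\frac{1-y^{-\lambda}}\lambda-A_0(t)\Psi(y)\right|\le|A_0(t)|\,y^{\rho-\lambda+\varepsilon}.$$

Here $\Psi(y)=(1-y^{\rho-\lambda})/(\lambda-\rho)$ if $\rho<0$, and $\Psi(y)=-\lambda^{-1}y^{-\lambda}\log y$ if $\rho=0$. In both cases $\Psi(y)-\Psi(\infty)=O(y^{\varepsilon-\lambda})$.

Take $\varepsilon<\min(\lambda,1-\mu)$. The expression inside the absolute value tends to zero as $y\to\infty$. Subtracting it from its limiting form gives

$$\lambda y^\lambda\{\theta_0-U(ty)\}/a_0(t)=1+O\{|A(t)|y^\varepsilon\}\quad\text{uniformly in }y\ge1.$$

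Divide by the same relation at $y=1$. The left side becomes $e^{\ell(ty)-\ell(t)}$, and since $\ell\to0$ we obtain $\ell(ty)-\ell(t)=O\{|A(t)|y^\varepsilon\}$. Regular variation gives $|A(t_n)|\sim|A(n/k)|$. Hence $\delta_j=O\{|A(n/k)|(k/j)^\varepsilon\}$ uniformly in $j\le k$, and summing over $j$ completes the proof. □

Put $B_n=|1-\lambda|\sum_{j\le k}j^{-\lambda}|\delta_j|$. Under the assumptions of Theorem 1,

$$B_n=o(\sigma_k). \tag{3.4}$$

For $\lambda<1$ this follows from Lemma 1, because (2.6) says exactly that $k^{1-\lambda}A(n/k)=o(\sigma_k)$. For $\lambda=1$ we have $B_n=0$, and for $\lambda>1$ we have $B_n=O(\max_j|\delta_j|)$.

The next lemma shows that $p_1$ is the only term that becomes large near the sample maximum.

**Lemma 2.** *For every $K>0$, the following hold uniformly in $x\in(-D_1,K]$.*

(i) *$p_j=O(j^{-\lambda})$ uniformly in $2\le j\le k+1$. In particular, $S_n=O(s_k)$.*

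(ii) *$L_n-L_n(0)=O\{(p_1+s_k)/k\}$.*

(iii) *If $\lambda\le1/2$, then $S_n\sim s_k$, $-S_n'\sim\sigma_k^2$, and*

$$-kL_n'=p_1+\{\lambda+o(1)\}s_k,\qquad-h_n'=p_1^2+\{\lambda+o(1)\}\sigma_k^2.$$

*Proof.* For $j\ge2$ we have $D_j+x\ge(1-D_1/D_2)D_j$, and $D_1/D_2\to(\Gamma_1/\Gamma_2)^\lambda<1$. Thus (i) follows from Lemma 1 and (3.1).

By (i),

$$-kL_n'=p_1+\sum_{j=2}^kp_j-kp_{k+1}=p_1+O(s_k).$$

Between $0$ and $x$, the function $p_1$ is at most $p_1(x)+1/D_1$. Since $x$ and $1/D_1$ are bounded, the mean value theorem gives (ii).

For (iii), note that $j^\lambda p_j\to1$ uniformly in $x$ as $j,n\to\infty$ with $j\le k+1$. Since $s_k$ and $\sigma_k$ diverge, (i) makes any fixed number of terms with $j\ge2$ negligible. Hence

$$\sum_{j=2}^kp_j\sim s_k,\qquad\sum_{j=2}^kp_j^2\sim\sigma_k^2,\qquad p_{k+1}\sim k^{-\lambda}.$$

Now use $p_j'=-p_j^2$ and (3.3). □

The normal limits come from the two statistics

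$$W_k=\frac1{\lambda\sigma_k}\left\{(1-\lambda)\sum_{j=1}^k\Gamma_j^{-\lambda}-k\Gamma_{k+1}^{-\lambda}\right\},\qquad Q_k=\frac1{\sqrt k}\sum_{j=1}^k\left(\log\frac{\Gamma_{k+1}}{\Gamma_j}-1\right).$$

**Lemma 3.** (i) *If $\lambda\le1/2$, then $(W_k,Q_k)$ converges in distribution to a centered normal vector with unit variances and correlation $r$.*

(ii) *We have $Q_k=O(\log k)$. For any fixed random variable $Y$ on the same probability space, $(Y,Q_k)\xrightarrow{d}(Y,N)$, where $N$ is standard normal and independent of $Y$.*

*Proof.* (i) Up to order, the ratios $\Gamma_{k+1}/\Gamma_j$, $j\le k$, are distributed as independent copies $V_j$ of a variable $V$ with $P(V>y)=1/y$ for $y\ge1$. Since $\Gamma_{k+1}\sim k$, it suffices to consider

$$\frac1{\lambda\sigma_kk^\lambda}\sum_{j=1}^k\{(1-\lambda)V_j^\lambda-1\}\qquad\text{and}\qquad\frac1{\sqrt k}\sum_{j=1}^k(\log V_j-1).$$

For $\lambda<1/2$, the summands are centered, with variances $\lambda^2/(1-2\lambda)$ and $1$, and covariance $\lambda/(1-\lambda)$. The central limit theorem gives the claim.

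For $\lambda=1/2$, replace $V_j$ in the first sum by $\min(V_j,m)$, where $m=k\sqrt{\log k}$. This changes the sum with probability at most $k/m\to0$. The new summands have mean $-m^{-1/2}/2=o(k^{-1/2})$ and variance asymptotic to $(\log k)/4$. They are bounded by $\sqrt m=o(\sqrt{k\log k})$, and their covariance with $\log V_j$ is bounded. Lindeberg's theorem gives the claim with $r=0$.

(ii) The variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent and standard exponential (Rényi (1953)), and $Q_k=k^{-1/2}\sum_{j\le k}(E_j-1)$. The bound therefore follows as in (3.1).

It remains to show that $E(Ze^{itQ_k})\to e^{-t^2/2}E(Z)$ for bounded $Z$, since we can then take $Z=e^{isY}$. If $Z$ is a function of $E_1,\ldots,E_m$, delete the first $m$ terms of $Q_k$ and apply the central limit theorem. In general, replace $Z$ by $E(Z\mid E_1,E_2,\ldots)$ and approximate it in $L^1$ by such functions. □

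**Lemma 4.** *Let $\lambda>1/2$.*

(i) *The limit in (2.3) exists uniformly on bounded subsets of $[-\Gamma_1^\lambda,\infty)$. The function $\phi(u)=u\,\Phi(u-\Gamma_1^\lambda)$, with $\phi(0)=1$, is continuous on $[0,\infty)$. There is $u_0>0$ such that $\phi>0$ on $[0,u_0)$ and $\phi<0$ on $(u_0,\infty)$. Thus $\xi_\lambda=u_0-\Gamma_1^\lambda$ is the only zero of $\Phi$.*

(ii) *We have $\xi_1=1-\Gamma_1$, and $P(\xi_\lambda\le x)=\Lambda_\lambda(x)$ if $\lambda\ne1$.*

*Proof.* (i) By (3.1), for some $\eta>0$ and uniformly for bounded $x$,

$$(\Gamma_j^\lambda+x)^{-1}-j^{-\lambda}=O(j^{-2\lambda}+j^{-\lambda-1/2}\log j)=O(j^{-1-\eta})\quad\text{as }j\to\infty. \tag{3.5}$$

The sequence $(1-\lambda)\sum_{j\le m}j^{-\lambda}-m^{1-\lambda}$ converges, because its increments are $O(m^{-1-\lambda})$. This proves uniform convergence and continuity.

If $\lambda<1$, then $\Phi(x)$ differs by a constant from

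$$\frac1{\Gamma_1^\lambda+x}-(1-\lambda)\sum_{j\ge2}\left(\frac1{\Gamma_j^\lambda}-\frac1{\Gamma_j^\lambda+x}\right).$$

This decreases strictly from $\infty$ to $-\infty$, since $\sum_j\Gamma_j^{-\lambda}=\infty$. If $\lambda=1$, then $\phi(u)=1-u$. If $\lambda>1$, then

$$\phi(u)=1-(\lambda-1)\sum_{j\ge2}\frac u{u+\Gamma_j^\lambda-\Gamma_1^\lambda},$$

which decreases strictly from $1$ to $-\infty$.

(ii) For $\lambda=1$ we have $u_0=1$. Let $\lambda\ne1$. By (i), $\xi_\lambda\le x$ if and only if $\Gamma_1^\lambda+x>0$ and $\Phi(x)\le0$. The variable $1/\Gamma_1$ has density $v^{-2}e^{-1/v}$. Condition on $1/\Gamma_1=v$, where $1+xv^\lambda>0$. The points $y_j=1/\Gamma_j$, $j\ge2$, then form a Poisson process on $(0,v)$ with intensity $y^{-2}dy$.

Let $m$ be the number of $\Gamma_j$ below $1/\tau$. By (3.1), $m^{1-\lambda}-\tau^{\lambda-1}\to0$ as $\tau\downarrow0$. Therefore

$$\Phi(x)=w(v)+(1-\lambda)T,\qquad T=\lim_{\tau\downarrow0}\left\{\sum_{j\ge2:\ y_j>\tau}w(y_j)-\frac{\tau^{\lambda-1}}{1-\lambda}\right\}.$$

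The sum is compound Poisson, so the expression in braces has characteristic exponent

$$\int_\tau^v\{e^{itw(y)}-1\}\frac{dy}{y^2}-it\frac{\tau^{\lambda-1}}{1-\lambda}.$$

This tends to (2.4). For $\lambda>1$ that is immediate, and for $\lambda<1$ it follows from the identity

$$\frac{\tau^{\lambda-1}}{1-\lambda}=\frac{v^{\lambda-1}}{1-\lambda}+\int_\tau^v(1+xy^\lambda)w(y)\frac{dy}{y^2}.$$

Thus $T$ has conditional distribution function $G_{\lambda,v,x}$. It has no atoms: given all the other arrival times, $\Gamma_2$ is uniform on $(\Gamma_1,\Gamma_3)$, and $T$ is strictly monotone in $\Gamma_2$. The conditional probability of $\Phi(x)\le0$ is therefore $\pi(v)$, and integrating over $v$ gives (2.5). □

Part (ii) serves only to match the limit with the formula of WPQX. The convergence arguments below do not depend on it.

### 3.2. Proof of Theorem 1

**Case 1: $\alpha_0\ge2$.** We have $1/D_j-\Gamma_j^{-\lambda}=O(j^{-\lambda}|\delta_j|)$, so (3.2) and (3.4) give

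$$h_n(0)=\lambda\sigma_kW_k+O(B_n+1)=\lambda\sigma_k\{W_k+o(1)\}. \tag{3.6}$$

By Lemma 2(iii), $h_n$ is eventually strictly decreasing on the whole of $(-D_1,1]$. This interval eventually contains $J_n=[-\sigma_k^{-1/2},\sigma_k^{-1/2}]$. On $J_n$ we have $p_1=O(1)$, and hence, uniformly,

$$h_n(x)=h_n(0)-\{\lambda+o(1)\}\sigma_k^2x.$$

Since $h_n(0)=O_p(\sigma_k)$, the function $h_n$ changes sign in $J_n$ with probability tending to one. By monotonicity, its zero in $J_n$ is its smallest zero. Thus

$$\sigma_k\hat x=W_k+o_p(1)\xrightarrow{d}N(0,1).$$

Together with $b_n\sim(cn)^\lambda$ and the asymptotics of $\sigma_k$, this proves (2.7) and (2.8).

**Case 2: $\alpha_0<2$.** Fix $K>0$. For $0<u\le K$, take $x=u-D_1$, so that $p_1=1/u$. Put $q_j=(u+\Gamma_j^\lambda-\Gamma_1^\lambda)^{-1}$. For $2\le j\le k$, both $p_j$ and $q_j$ are $O(j^{-\lambda})$ uniformly in $u$, so

$$|p_j-q_j|=p_jq_j\left|(D_j-\Gamma_j^\lambda)-(D_1-\Gamma_1^\lambda)\right|=O(j^{-\lambda}|\delta_j|+j^{-2\lambda}|\delta_1|).$$

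Since $\sigma_k$ is bounded, replacing these $p_j$ by $q_j$ changes $h_n$ by $O(B_n)=o(1)$. Also $(k+2\lambda)p_{k+1}=k^{1-\lambda}+o(1)$ by (3.5). Comparing (3.2) with (2.3), we obtain, for every $K$,

$$\sup_{0<u\le K}|u\,h_n(u-D_1)-\phi(u)|\to0. \tag{3.7}$$

Let $0<\varepsilon<u_0$. By Lemma 4(i), $\phi$ has a positive minimum on $[0,u_0-\varepsilon]$, and $\phi(u_0+\varepsilon)<0$. Hence $h_n(u-D_1)$ is eventually positive on $(0,u_0-\varepsilon]$ and negative at $u_0+\varepsilon$. Its smallest zero therefore exists and tends to $u_0$. This means that $\hat x\to\xi_\lambda$, and (2.9) follows from Lemma 1. Lemma 4(ii) identifies the limit. □

### 3.3. Proof of Theorem 2

The assumption $k^{1/2}A(n/k)\to0$ implies (2.6), so the estimates of Section 3.2 remain valid. Lemma 1 with $\mu=0$ gives

$$k^{1/2}\{L_n(0)-\lambda\}=\lambda Q_k-k^{-1/2}\sum_{j=1}^k\delta_j=\lambda Q_k+o(1). \tag{3.8}$$

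By Lemmas 2(ii) and 3(ii), uniformly on $(-D_1,K]$,

$$L_n-\lambda=O\left(\frac{\log k}{\sqrt k}+\frac{p_1+s_k}k\right). \tag{3.9}$$

**Case 1: $\alpha_0\ge2$.** Both $s_k$ and $\sigma_k^2$ are $o(k)$. Hence Lemma 2(iii), (3.3) and (3.9) give, uniformly on $(-D_1,1]$,

$$L_n'S_n=-\{\lambda r^2+o(1)\}\sigma_k^2+o(p_1),\qquad(L_n-\lambda)S_n'=o(\sigma_k^2)+o(p_1).$$

Differentiating (3.2) and using $p_1\le1+p_1^2$, we obtain

$$-g_n'=-h_n'+L_n'S_n+(L_n-\lambda)S_n'=\{1+o(1)\}p_1^2+\{\lambda(1-r^2)+o(1)\}\sigma_k^2.$$

So $g_n$ is also eventually strictly decreasing on the whole of $(-D_1,1]$, and its slope on $J_n$ is $-\{\lambda(1-r^2)+o(1)\}\sigma_k^2$. By (3.3), (3.6) and (3.8),

$$g_n(0)=\lambda\sigma_k\{W_k-rQ_k+o_p(1)\}=O_p(\sigma_k).$$

With probability tending to one, $g_n$ therefore changes sign in $J_n$, and its zero there is $\tilde x$. Consequently

$$\sigma_k\tilde x=\frac{W_k-rQ_k}{1-r^2}+o_p(1).$$

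On $J_n$, Lemma 2(iii) and (3.3) give $k^{1/2}L_n'=-\{\lambda r+o(1)\}\sigma_k$. Combining this with (3.8),

$$k^{1/2}(\tilde\alpha^{-1}-\lambda)=\lambda(Q_k-r\sigma_k\tilde x)+o_p(1)=\lambda\,\frac{Q_k-rW_k}{1-r^2}+o_p(1).$$

By Lemma 3(i),

$$\left(\sigma_k\tilde x,\ k^{1/2}(\tilde\alpha^{-1}-\lambda)\right)\xrightarrow{d}N\left(0,\ \frac1{1-r^2}\begin{pmatrix}1&-\lambda r\\-\lambda r&\lambda^2\end{pmatrix}\right).$$

Recall that $b_n\sim(cn)^\lambda$. If $\alpha_0>2$, multiplying the first coordinate by $k^{1/2-\lambda}/\sigma_k\to\sqrt{1-2\lambda}$ gives the matrix $\Sigma$ and proves (i). If $\alpha_0=2$, then $r=0$ and $\sigma_k^2\sim\log k$, which proves (ii) for this value.

**Case 2: $\alpha_0<2$.** Again take $x=u-D_1$ with $0<u\le K$. Since $up_1=1$, (3.9) and Lemma 2(i) give, uniformly in $u$,

$$u\,|g_n-h_n|=u\,|L_n-\lambda|\,S_n=O\left(\frac{s_k\log k}{\sqrt k}+\frac{s_k^2}k\right)\to0.$$

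Thus (3.7) holds with $g_n$ in place of $h_n$. The argument following (3.7) used only that convergence and continuity, so $\tilde x\to\xi_\lambda$.

In particular, $\tilde x$ is bounded and $p_1(\tilde x)\to1/u_0$. By Lemma 2(ii) and (3.8),

$$k^{1/2}(\tilde\alpha^{-1}-\lambda)=\lambda Q_k+o(1)+O(s_k/\sqrt k)=\lambda Q_k+o(1).$$

Lemma 3(ii) with $Y=\xi_\lambda$ now yields

$$\left((cn)^\lambda(\tilde\theta-\theta_0),\ k^{1/2}(\tilde\alpha^{-1}-\lambda)\right)\xrightarrow{d}(\xi_\lambda,\lambda N),$$

where $N$ is standard normal and independent of $\xi_\lambda$. This proves the rest of (ii). □
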